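\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\hOPT}{\widehat{\mathsf{OPT}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

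\title{\bf Coresets for Noisy $k$-Means:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Huang, Li, Vishnoi, Yang and Zhao (NeurIPS 2025) asserts that a noisy copy of a cost-stable $k$-means instance has a small weighted subset whose $\alpha$-approximate solutions are good for both the noisy and the clean data. We give a short proof of these guarantees that uses only second moments of the noise, and we reduce the size to $O(k/\eps+(\alpha-1)k/\eps^2)$. The stability hypothesis needs a correction: if all its constants are absolute, the published statement is false, already for two clusters on a line. Our replacement hypothesis is necessary in the worst case, up to a constant factor. Our theorem yields the published one with absolute constants when $\alpha-1\ge\eps$. It yields it in full if the stability constant may depend on $\alpha$, or on the noise model.
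\end{abstract}

\section{Introduction}\label{sec:intro}

The $k$-means problem asks for a set $C$ of $k$ centers minimizing $\cost(P,C):=\sum_{p\in P}\dist^2(p,C)$, where $P$ consists of $n$ points in $\R^d$. A coreset is a small weighted set on which this problem can be solved in place of $P$~\cite{HM04}. Often one sees only a randomly perturbed copy $\hP$ of the data. The coreset must then be drawn from $\hP$, although its solutions will be judged on $P$.

Huang, Li, Vishnoi, Yang and Zhao~\cite{HLVYZ} proposed to measure such a coreset by how well it preserves approximation ratios, through a metric $\err_\alpha$. Their main result, Theorem~3.3, bounds this metric against both $\hP$ and $P$ when $P$ is cost-stable. Its proof passes through ten lemmas and claims, uses exponential tail estimates for the noise and for the sample, and relies on an auxiliary assumption about the initial centers. This raises a question: \emph{how much of that analysis do the guarantees require?}

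\subsection{Our contributions}

We derive the guarantees from the bias--variance identity and the inequalities of Markov and Cauchy--Schwarz (Theorem~\ref{thm:main}). The proof imports no lemma. It also removes a factor $\log k$ from the size and the Bernstein condition from the noise. The algorithm needs to know neither the noise level nor the optimal cost.

We do not prove the published statement with all constants absolute, because in that form it is false (Theorem~\ref{thm:lower}). Noise carries points across cluster boundaries and biases the centers, and the published stability condition does not always keep this bias below $\eps$. We change that one condition and keep every conclusion. Corollary~\ref{cor:published} recovers the statement under its original hypothesis in the ranges listed in the abstract. It also covers every instance satisfying an inequality that the original proof uses without justification.

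\subsection{Related work}

\head{Coresets under noise.}
The noise model, the metric, and the plan of trimming each cluster before sampling it uniformly come from~\cite{HLVYZ}. So does the idea of tracking a cluster mean through the points that leave and enter a ball. We know of no other proof of their theorem and of no earlier correction. Their Theorem~3.1, on the classical error metric, is a separate result that we do not revisit.

\head{Stable instances.}
Cost stability is due to Ostrovsky, Rabani, Schulman and Swamy~\cite{ORSS}. It is well known to separate the optimal centers and to force every good solution to lie near them~\cite{ORSS,ABS,BCPSS}, and Lemma~\ref{lem:exact} is a version of this fact. Our trimming radius, a fixed fraction of the distance to the nearest other center, is borrowed from the ball-$k$-means step of~\cite{ORSS}.

\head{Uniform sampling.}
The use of a sample mean as an approximate centroid goes back to Inaba, Katoh and Imai~\cite{IKI}. Carmel and Krauthgamer~\cite{CK} analyze uniform sampling on noise-free, balanced, well-separated instances. They too localize the centers and apply the bias--variance identity to each cluster. They handle points that switch centers by symmetrization and vector contraction, whereas our trimmed sample has no such points. Prabhu, Schwiegelshohn and Shyam~\cite{PSS} preserve approximation ratios on arbitrary noise-free inputs with $\widetilde O(k/\eps^3)$ points, allowing the solution to be post-processed.

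\section{Noise model and metrics for coreset quality}\label{sec:def}

Datasets are multisets, $k\ge2$, and $B(x,R)$ is a closed Euclidean ball. In a weighted set, each squared distance is multiplied by the weight of its point. We write $\OPT_X$ for the optimal $k$-means cost of $X$, and put $\OPT:=\OPT_P>0$ and $\hOPT:=\OPT_{\hP}$. If $X$ has total weight $w$ and mean $\mu(X)$, the bias--variance identity states that
\begin{equation}\label{eq:bv}
\cost(X,c)=\cost(X,\mu(X))+w\,\|c-\mu(X)\|^2\qquad\text{for all }c\in\R^d .
\end{equation}

\head{Noise model.}
We observe $\hp=p+\xi_p$ for each $p\in P$, where the vectors $\xi_p$ are independent and
\begin{equation}\label{eq:noise}
\E\,\xi_p=0,\qquad \E\|\xi_p\|^2\le\theta d .
\end{equation}
\emph{Noise model I} of~\cite{HLVYZ} is a special case. There $\xi_p$ is zero with probability $1-\theta$, and is otherwise a copy of a vector $\zeta$ with independent coordinates of mean $0$ and variance $1$. These coordinates obey the Bernstein condition $\E|\zeta_j|^s\le\frac12 s!\,b^{s-2}$ for all integers $s\ge3$, with a constant $b\ge1$.

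\head{The metric.}
Let $r_X(C):=\cost(X,C)/\OPT_X$, with $0/0=1$, and let $\calC_\alpha(S)$ be the family of $k$-center sets with $r_S(C)\le\alpha$. Define
\[
\err_\alpha(S,X):=\sup_{C\in\calC_\alpha(S)}\frac{r_X(C)}{r_S(C)}-1,
\qquad
r_P(S,\alpha):=\sup_{C\in\calC_\alpha(S)}r_P(C).
\]
Thus $r_P(S,\alpha)\le(1+\err_\alpha(S,P))\,\alpha$. We use the abbreviations
\[
\eta:=\frac{\theta nd}{\OPT},\qquad
\kappa:=\frac{\theta kd}{\OPT}\le\eta,\qquad
\beta:=\sqrt{\alpha-1},\qquad
\Delta:=\frac{\beta\eta}{\alpha},\qquad
\Gamma:=\kappa+\frac{\beta}{\alpha}\,(\sqrt\kappa+\eta).
\]

\section{Theoretical results}\label{sec:results}

Fix an optimal solution $C^\star=(c_1^\star,\dots,c_k^\star)$ for $P$, with clusters $P_i$ of size $n_i$, so that $c_i^\star=\mu(P_i)$. Let
\[
r_i:=\max_{p\in P_i}\|p-c_i^\star\|,\qquad
\overline r_i:=\sqrt{\cost(P_i,c_i^\star)/n_i},\qquad
D_i:=\min_{j\ne i}\|c_i^\star-c_j^\star\| .
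\]
The dataset is \emph{$\gamma$-cost-stable} if every set of $k-1$ centers costs at least $(1+\gamma)\OPT$.

\head{The published statement.}
Theorem~3.3 of~\cite{HLVYZ} concerns noise model I with $\eta\le1$, $\alpha\in[1,2]$ and $\Delta<\eps<1$. (The inequality $\Delta<\eps$ is implicit in its size bound.) It assumes $r_i\le8\overline r_i$ for all $i$, and cost stability with
\begin{equation}\label{eq:old}
\gamma\ge K_0\,\alpha\,(1+\eta L^2),\qquad L:=\log(kd/\beta),
\end{equation}
for an unspecified constant $K_0$. It asserts that a randomized algorithm finds a weighted $S\subseteq\hP$ of size $O\big(\frac{k\log k}{\eps-\Delta}+\frac{(\alpha-1)k\log k}{(\eps-\Delta)^2}\big)$ such that, with probability at least $0.99$,
\begin{gather}
\err_\alpha(S,\hP)\le\eps,\label{eq:G1}\\
\err_\alpha(S,P)\le\eps+O(\Gamma)\quad\text{and}\quad r_P(S,\alpha)\le(1+\eps+O(\Gamma))\,\alpha.\label{eq:G2}
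\end{gather}

\head{Assumptions on data.}
Call $p\in P_i$ \emph{far-moved} if $\|\xi_p\|>D_i/10$, and set
\[
T:=\sum_{p\text{ far-moved}}\|\xi_p\|^2,\qquad \tau:=\frac{\E\,T}{\OPT}\le\eta .
\]
We replace $L^2$ in \eqref{eq:old} by $\tau/\eps$. Throughout, $K$ is a sufficiently large absolute constant.

\begin{assumption}[\bf Corrected stability condition]\label{as:data}
The dataset $P$ has $r_i\le8\overline r_i$ for all $i$, and is $\gamma$-cost-stable with $\gamma\ge K(1+\eta\tau/\eps)$.
\end{assumption}

\noindent
Since $\tau\le\eta$ and $\beta\eta<2\eps$, each of $\gamma\ge K(1+\eta^2/\eps)$ and $\gamma\ge K(1+2\eta/\beta)$ is sufficient.

\begin{theorem}[\bf Coreset under noise]\label{thm:main}
Let the noise satisfy \eqref{eq:noise} with $\eta\le1$, let $\alpha\in[1,2]$, and let $\Delta<\eps<1$. Algorithm~\ref{alg} returns a weighted set $S\subseteq\hP$ of size
\[
O\Big(\frac k\eps+\frac{(\alpha-1)k}{\eps^2}\Big).
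\]
Under Assumption~\ref{as:data}, the bounds \eqref{eq:G1} and \eqref{eq:G2} hold together with probability at least $0.99$.
\end{theorem}

\begin{algorithm}[t]
\caption{Trim, sample, and test}\label{alg}
\begin{algorithmic}[1]
\Require $\hP$, $\eps$, $\alpha$, and an $O(1)$-approximate center set $A=\{a_1,\dots,a_k\}$ for $\hP$
\Ensure a weighted set $S\subseteq\hP$
\State Set $\lambda:=\eps/K$ and $m:=\lceil 1/\lambda+(\alpha-1)/\lambda^2\rceil$.
\State Set $B_i:=B\big(a_i,\frac16\min_{j\ne i}\|a_i-a_j\|\big)$ and $Q_i:=\hP\cap B_i$. Ignore any empty $Q_i$.
\State Set $q_i:=|Q_i|$, $\mu_i:=\mu(Q_i)$ and $V:=\sum_i\cost(Q_i,\mu_i)$.
\Repeat
\State For each $i$, let $S_i$ be $m$ independent uniform draws from $Q_i$, each of weight $q_i/m$.
\State Set $\nu_i:=\mu(S_i)$, $V_S:=\sum_i\cost(S_i,\nu_i)$ and $W:=\sum_iq_i\|\nu_i-\mu_i\|^2$.
\Until{$V_S+W/\lambda\le\big(1+\frac{2}{m\lambda}\big)V$}
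\State \Return $S:=\bigcup_iS_i$
\end{algorithmic}
\end{algorithm}

\noindent
As in~\cite{HLVYZ}, the algorithm starts from a constant-factor solution, which can be computed in polynomial time~\cite{JV}. It then takes $O(nkd)$ time, plus an expected $O(1+(\alpha-1)/\eps)$ rounds of $O(kmd)$ time each.

\head{Comparison with the published statement.}
The next corollary is proved in Section~\ref{sec:cor}.

\begin{corollary}[\bf The original hypothesis]\label{cor:published}
For every $c_0>0$, the published statement holds with a suitable $K_0$ on all instances that satisfy either of the following conditions:
\begin{enumerate}
\item[(a)] $\alpha-1\ge c_0\,\eps$. Here $K_0$ depends only on $c_0$.
\item[(b)] $\OPT+\theta ndL^2\ge c_0\,n_i\,d\log^2(1/\beta)$ for all $i$. Here $K_0$ depends only on $c_0$ and $b$.
\end{enumerate}
\end{corollary}

\noindent
Every fixed $\alpha>1$ falls under (a), with $c_0=\alpha-1$, and every fixed $\theta>0$ falls under (b), with $c_0=\theta$. Both parameter settings used in~\cite{HLVYZ} to exhibit a $\mathrm{poly}(k)$ improvement have $\alpha-1=\Theta(\eps)$, so they fall under (a).

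Condition (b) is used tacitly in the original proof. The proof of Lemma~5.3 of~\cite{HLVYZ} bounds $\sqrt d\log\frac{1+\theta kd}{\beta}$ by $O\big(\sqrt{\alpha(\OPT+\theta ndL^2)/n_i}\big)$. That bound implies (b), but it does not follow from the hypotheses when $\theta$ is small. No other argument can close the gap.

\begin{theorem}[\bf Necessity of the correction]\label{thm:lower}
Fix $\eta\in(0,1]$ and $\gamma\ge2000$, and let $k=2$ and $d=1$. For every $n$ divisible by $4$ there are a $\gamma$-cost-stable $n$-point dataset $P$ with $r_i=\overline r_i$, and an instance of noise model I with $b=1$ and $\theta n/\OPT=\eta$, with the following property. With probability tending to $1$ as $n\to\infty$, every weighted set $S$ and every $\alpha\ge1$ satisfy
\[
\max\{\err_\alpha(S,\hP),\ \err_\alpha(S,P)\}>\frac{\eta^2}{512\,\gamma}.
\]
\end{theorem}

\noindent
On these instances $\Gamma\to\Delta<\eps$, so \eqref{eq:G1} and \eqref{eq:G2} force $\gamma=\Omega(\eta^2/\eps)$. This matches Assumption~\ref{as:data}. To refute the published statement, take $\eta=1$, $\beta=\gamma^{-2}$ and $\eps=2\gamma^{-2}$. For any absolute $K_0$, condition \eqref{eq:old} holds once $\gamma$ is large. The statement then promises errors $O(\gamma^{-2})$, while one of them exceeds $1/(512\gamma)$.

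\head{Key ideas in the proof of Theorem~\ref{thm:main}.}
On a set trimmed at the scale $D_i$, the cost of every good solution is an exact quadratic function of its centers. We apply this one fact to $P$, to the trimmed data, and to the sample. Three observations then replace the concentration arguments of~\cite{HLVYZ}.

First, a point that enters or leaves $B_i$ has $\|\xi_p\|=\Omega(D_i)$. Its pull on the $i$-th cluster is therefore $O(\|\xi_p\|^2/D_i)$, which a second moment controls. Second, a discarded point is far from all centers, so moving the centers changes its cost only by a small factor. Third, the sample enters the analysis only through the number $V_S+W/\lambda$, which the algorithm can test. Every random quantity is summed over the clusters before it is bounded, so no union bound over clusters is needed.

\section{Proof of Theorem~\ref{thm:main}: Using second moments}\label{sec:proof}

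The constants hidden in $O(\cdot)$ do not depend on $K$. Since $\gamma\ge K$, a quantity that is $O(1/\sqrt\gamma)$ can be taken to be at most $0.01$.

Deleting $c_i^\star$ and sending $P_i$ to the nearest other optimal center adds $n_iD_i^2$ to the cost, by \eqref{eq:bv}. Cost stability therefore gives
\begin{equation}\label{eq:sep}
n_iD_i^2\ge\gamma\,\OPT,\qquad\text{and hence}\qquad r_i\le8\sqrt{\OPT/n_i}\le0.01D_i .
\end{equation}
For a tuple $U=(u_1,\dots,u_k)$ of vectors, put $\|U\|_q^2:=\sum_iq_i\|u_i\|^2$. Write $\mu=(\mu_i)_i$, $\nu=(\nu_i)_i$ and $\omega:=\sqrt{\eta\tau/\gamma}$. We state five lemmas, deduce the theorem, and then prove the lemmas.

\begin{lemma}[\bf Exact cost formula]\label{lem:exact}
Let $Y$ be a union of weighted sets $Y_i\subseteq B(c_i^\star,0.2D_i)$, $i\in[k]$, of total weights $w_i\ge n_i/2$. Any $k$-center set $C$ with $\cost(Y,C)<\gamma\,\OPT/800$ can be indexed so that
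\[
\cost(Y,C)=\sum_i\cost(Y_i,\mu(Y_i))+\sum_iw_i\|c_i-\mu(Y_i)\|^2 .
\]
In particular, this applies whenever $\cost(Y,C)=O(\OPT)$.
\end{lemma}

\begin{lemma}[\bf Size of the noise]\label{lem:noise}
Let $N:=\sum_p\|\xi_p\|^2$ and $M:=\sum_i\frac1{n_i}\|\sum_{p\in P_i}\xi_p\|^2$. With probability at least $0.99$,
\[
N=O(\eta)\OPT,\quad T=O(\tau)\OPT,\quad M=O(\kappa)\OPT,\quad \hOPT\le(1+O(\eta+\sqrt\kappa))\OPT .
\]
\end{lemma}

\noindent
From now on we fix an outcome of the noise that satisfies these bounds. All four quantities are then $O(\OPT)$.

\begin{lemma}[\bf Trimmed clusters]\label{lem:trim}
After re-indexing $A$, the following hold.
\begin{enumerate}
\item[(i)] $B(c_i^\star,0.15D_i)\subseteq B_i\subseteq B(c_i^\star,0.2D_i)$ for all $i$. In particular, the balls $B_i$ are disjoint.
\item[(ii)] $q_i\ge(1-O(\eta/\gamma))\,n_i\ge n_i/2$ for all $i$.
\item[(iii)] $\|\mu-C^\star\|_q=O(\sqrt\kappa+\omega)\sqrt{\OPT}$.
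\end{enumerate}
\end{lemma}

\begin{lemma}[\bf Restoring the discarded points]\label{lem:restore}
We have $V\le\hOPT$. Every indexed center set $C$ with $\|C-\mu\|_q^2\le4V$ satisfies
\[
\cost(\hP,C)\le\hOPT+\Big(\|C-\mu\|_q+O(\omega)\sqrt{\hOPT}\Big)^2 .
\]
\end{lemma}

\begin{lemma}[\bf Good solutions of the sample]\label{lem:sample}
The loop ends after at most $m\lambda+2$ rounds in expectation. For the returned set $S$, every $C\in\calC_\alpha(S)$ can be indexed so that
\[
\|C-\mu\|_q^2\le(r_S(C)-1+3\lambda)\,V .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The size of $S$ is at most $km$. Assumption~\ref{as:data} gives $\omega^2\le\eps/K$, and also $\beta\omega\le\beta\eta/\sqrt K\le2\eps/\sqrt K$. Hence
\begin{equation}\label{eq:small}
\lambda+\omega^2+\beta\omega\le4\eps/\sqrt K .
\end{equation}
Fix $C\in\calC_\alpha(S)$, indexed as in Lemma~\ref{lem:sample}, and let $t:=r_S(C)-1\le\beta^2\le1$. For every $h\ge0$,
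\begin{equation}\label{eq:square}
(\sqrt{t+3\lambda}+h)^2\le t+3\lambda+2h(\beta+\sqrt{3\lambda})+h^2\le t+6\lambda+2\beta h+2h^2 .
\end{equation}
For the observed data, Lemmas~\ref{lem:restore} and~\ref{lem:sample}, followed by \eqref{eq:square} and \eqref{eq:small}, give
\[
r_{\hP}(C)\le1+\big(\sqrt{t+3\lambda}+O(\omega)\big)^2\le1+t+O(\eps/\sqrt K).
\]
For the clean data, assign $P_i$ to $c_i$. By \eqref{eq:bv} and Lemma~\ref{lem:trim}(ii),
\[
\cost(P,C)\le\OPT+\sum_in_i\|c_i-c_i^\star\|^2\le\OPT+(1+O(\eta))\big(\|C-\mu\|_q+\|\mu-C^\star\|_q\big)^2 .
\]
Insert Lemma~\ref{lem:sample}, Lemma~\ref{lem:trim}(iii), and $V\le\hOPT\le(1+O(\eta+\sqrt\kappa))\OPT$. Then \eqref{eq:square}, \eqref{eq:small} and $t\le\beta$ give
\begin{align*}
r_P(C)&\le1+(1+O(\eta+\sqrt\kappa))\big(\sqrt{t+3\lambda}+O(\sqrt\kappa+\omega)\big)^2\\
&\le1+t+O(\eps/\sqrt K)+O\big(\kappa+\beta(\sqrt\kappa+\eta)\big).
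\end{align*}
The last term is $O(\Gamma)$ because $\alpha\le2$. For large $K$, both terms $O(\eps/\sqrt K)$ are at most $\eps$. Dividing by $r_S(C)=1+t\ge1$ bounds $\err_\alpha(S,\hP)$ and $\err_\alpha(S,P)$ as claimed, and the bound on $r_P(S,\alpha)$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}: exact cost formula}

Each ball $B(c_i^\star,0.25D_i)$ contains a center $c_i\in C$. Otherwise $Y_i$ alone would cost at least $\frac{n_i}2(0.05D_i)^2\ge\gamma\,\OPT/800$. These $k$ balls are disjoint, so $C=\{c_1,\dots,c_k\}$. Let $y\in Y_i$, $j\neq i$, and $D:=\|c_i^\star-c_j^\star\|\ge\max(D_i,D_j)$. Then $\|y-c_i\|\le0.45D$ and $\|y-c_j\|\ge0.55D$. So $c_i$ serves all of $Y_i$, and \eqref{eq:bv} gives the formula.\qed

\subsection{Proof of Lemma~\ref{lem:noise}: size of the noise}

Let $G:=\sum_i\sum_{p\in P_i}\langle\xi_p,p-c_i^\star\rangle$. The vectors $\xi_p$ are independent and centered, so
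\[
\E N\le\eta\,\OPT,\qquad\E T=\tau\,\OPT,\qquad\E M\le\kappa\,\OPT,\qquad\E G^2\le\theta d\,\OPT\le\kappa\,\OPT^2 .
\]
By Markov's inequality, with probability at least $0.99$ none of these four variables exceeds $400$ times its bound. Assigning $\hp$ to $c_i^\star$ for each $p\in P_i$ shows that $\hOPT\le\OPT+2G+N$.\qed

\subsection{Proof of Lemma~\ref{lem:trim}: trimmed clusters}

(i) We have $\cost(P,A)\le2\cost(\hP,A)+2N=O(\OPT)$. Lemma~\ref{lem:exact} with $Y=P$ indexes $A$ so that $n_i\|a_i-c_i^\star\|^2=O(\OPT)$. By \eqref{eq:sep}, $\|a_i-c_i^\star\|\le0.01D_i$. Hence each $\|a_i-a_j\|$ is within a factor $1\pm0.02$ of $\|c_i^\star-c_j^\star\|$, and the radius of $B_i$ lies between $0.16D_i$ and $0.17D_i$. Both inclusions follow.

\smallskip\noindent
(ii) Let $X_i$ be the set of $p\in P$ for which exactly one of $p\in P_i$ and $\hp\in B_i$ holds. There are two kinds of such points.
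\begin{itemize}
\item If $p\in P_i$ and $\hp\notin B_i$, then $\|\xi_p\|\ge0.14D_i$, and $\|\hp-c_i^\star\|\le\|\xi_p\|+0.01D_i$.
\item If $p\in P_j$ with $j\ne i$ and $\hp\in B_i$, then $\|\xi_p\|\ge0.79\max(D_i,D_j)$, and $\|\hp-c_i^\star\|\le0.2D_i$.
\end{itemize}
In both cases
\begin{equation}\label{eq:cross}
p\text{ is far-moved},\qquad\|\xi_p\|>D_i/10,\qquad\|\hp-c_i^\star\|\le2\|\xi_p\|\le20\|\xi_p\|^2/D_i .
\end{equation}
Thus $n_i-q_i\le|X_i|\le100\,T/D_i^2=O(\eta/\gamma)\,n_i$, by \eqref{eq:sep}.

\smallskip\noindent
(iii) Let $T_i:=\sum_{p\in X_i}\|\xi_p\|^2$. A point lies in at most two of the sets $X_i$, so $\sum_iT_i\le2T$. The sum of $\hp-c_i^\star$ over $\hp\in Q_i$ is $q_i(\mu_i-c_i^\star)$, and its sum over $p\in P_i$ is $\sum_{p\in P_i}\xi_p$. These two sums differ only in the terms with $p\in X_i$. So \eqref{eq:cross} gives
\[
q_i\|\mu_i-c_i^\star\|\le\Big\|\sum_{p\in P_i}\xi_p\Big\|+\frac{20\,T_i}{D_i}.
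\]
Square, divide by $q_i\ge n_i/2$, and sum over $i$. By \eqref{eq:sep} and $\tau\le\eta$,
\[
\|\mu-C^\star\|_q^2\le4M+1600\sum_i\frac{T_i^2}{n_iD_i^2}\le4M+\frac{6400\,T^2}{\gamma\,\OPT}=O(\kappa+\omega^2)\,\OPT .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:restore}: restoring the discarded points}

Let $\hC$ be optimal for $\hP$, and let $Z$ be the set of observed points outside all the balls $B_i$. Lemma~\ref{lem:exact} with $Y=\bigcup_iQ_i$ indexes $\hC$ so that
\begin{equation}\label{eq:split}
\hOPT=V+y^2+z,\qquad\text{where}\quad y:=\|\hC-\mu\|_q,\quad z:=\cost(Z,\hC).
\end{equation}
In particular $V\le\hOPT$. By \eqref{eq:sep} and $q_i\ge n_i/2$, every tuple $U$ satisfies
\begin{equation}\label{eq:coord}
\|u_i\|\le D_i\,\|U\|_q\sqrt{2/(\gamma\,\OPT)}\qquad\text{for all }i.
\end{equation}
Since $\|\hC-C^\star\|_q\le y+\|\mu-C^\star\|_q=O(\sqrt\OPT)$, this gives $\|\widehat c_i-c_i^\star\|\le0.01D_i$. By Lemma~\ref{lem:trim}(i), it follows that $\|x-\widehat c_i\|\ge0.14D_i$ for all $x\in Z$ and all $i$.

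Put $u:=\|C-\mu\|_q$ and $\rho:=11(u+y)/\sqrt{\gamma\,\OPT}$. Then $\rho\le1$, because $u+y=O(\sqrt\OPT)$. By \eqref{eq:coord}, $\|c_i-\widehat c_i\|\le0.14D_i\,\rho\le\rho\,\|x-\widehat c_i\|$ for all $x\in Z$ and all $i$. Therefore $\cost(Z,C)\le(1+\rho)^2z\le z+3\rho z$. With $g:=17z/\sqrt{\gamma\,\OPT}$, equations \eqref{eq:bv} and \eqref{eq:split} give
\[
\cost(\hP,C)\le V+u^2+z+2g(u+y)=\hOPT+(u+g)^2-(y-g)^2 .
\]

It remains to bound $g$. If $p\in P_i$ and $\hp\in Z$, then $p$ is far-moved and $\|\hp-\widehat c_i\|\le\|\xi_p\|+0.02D_i\le2\|\xi_p\|$. So $z\le4T\le4N$. Also $z\le\hOPT$ and $\OPT\le\cost(P,\hC)\le2\hOPT+2N$. Together these yield $z\,\OPT\le2z\,\hOPT+2Nz\le10N\,\hOPT$. Thus $z=O(\tau)\OPT$ and $z=O(\eta)\hOPT$. Multiplying the two bounds gives $g^2=O(\omega^2)\hOPT$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}: good solutions of the sample}

In one round, $\E V_S\le\E\sum_i\cost(S_i,\mu_i)=V$. Also $\E W=V/m$, since averaging $m$ independent draws divides the variance by $m$. If $V=0$, the test always passes. Otherwise, by Markov's inequality, it fails with probability at most $(1+\frac1{m\lambda})/(1+\frac2{m\lambda})=1-\frac1{m\lambda+2}$.

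Suppose that $S$ passes the test. Then $\OPT_S\le V_S\le3V=O(\OPT)$. Let $C\in\calC_\alpha(S)$ and $t:=r_S(C)-1$. Lemma~\ref{lem:exact} with $Y=S$ indexes $C$ so that
\[
V_S+\|C-\nu\|_q^2=\cost(S,C)\le(1+t)V_S .
\]
The triangle inequality, Cauchy--Schwarz and the test now give
\[
\|C-\mu\|_q^2\le\big(\sqrt{tV_S}+\sqrt W\big)^2\le(t+\lambda)\Big(V_S+\frac W\lambda\Big)\le(t+\lambda)\Big(1+\frac2{m\lambda}\Big)V\le(t+3\lambda)V .
\]
The last step uses $m\lambda^2\ge\lambda+t$.\qed

\section{Proof of Corollary~\ref{cor:published}: The original hypothesis}\label{sec:cor}

Our size bound is at most the published one, and \eqref{eq:old} gives $\gamma\ge K_0$. So it suffices to bound $\eta\tau/\eps$ by a constant independent of $K_0$, for all large $K_0$. If $\eta=0$ there is nothing to prove. Otherwise \eqref{eq:old} can hold only if $\beta>0$. Recall that $\beta\eta<2\eps$.

In case (a), $\eta\tau/\eps\le\eta^2/\eps\le4\eps/\beta^2\le4/c_0$.

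In case (b) we may assume $\beta<1/2$, since otherwise (a) holds with constant $1/4$. Let $\ell:=\lceil\log_2(1/\beta)\rceil\ge2$. Combining $n_iD_i^2\ge\gamma\,\OPT$ with \eqref{eq:old} and (b) gives $D_i^2\ge K_0c_0\,d\log^2(1/\beta)$. For large $K_0$, therefore, $D_i/10\ge R:=8b\ell\sqrt d$ for all $i$. By convexity and the Bernstein condition,
\[
\E\|\zeta\|^{2\ell}\le d^{\ell-1}\sum_j\E\,\zeta_j^{2\ell}\le(2b\ell\sqrt d)^{2\ell}=(R/4)^{2\ell}.
\]
Using $\ell^2\le4^\ell$, we obtain
\[
\E\big[\|\zeta\|^2\,\mathbf 1_{\|\zeta\|>R}\big]\le R^{2-2\ell}(R/4)^{2\ell}=64b^2d\,\ell^2\,16^{-\ell}\le64b^2d\,\beta .
\]
Hence $\tau\le64b^2\beta\eta\le128b^2\eps$, and $\eta\tau/\eps\le128b^2$.\qed

\section{Proof of Theorem~\ref{thm:lower}: Necessity of the correction}\label{sec:lower}

Let $s:=1/(4\sqrt\gamma)$, and let $P$ have $n/4$ points at each of the four locations $\pm\frac14\pm s$. A pair of centers of cost at most $ns^2$ comes within $2s$ of every location, so it splits $P$ by sign. Thus $C^\star=(-\frac14,\frac14)$, $\OPT=ns^2$ and $r_i=\overline r_i=s$. The best single center costs $n(s^2+\frac1{16})=(1+\gamma)\OPT$. Let $\zeta$ be uniform on $\{-1,1\}$, and set
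\[
\theta:=\eta s^2,\qquad\delta:=\frac{\theta^2}{32s^2}=\frac{\eta^2}{512\,\gamma}.
\]

Let $H$ be the set of positive points of $\hP$. It consists of the unmoved points of the right cluster and all points that received noise $+1$. By the law of large numbers, the following limits hold in probability:
\[
\frac{|H|}n\to\frac12,\qquad
\frac1n\sum_{x\in H}\Big(x-\frac14\Big)\to\frac\theta4\cdot1+\frac\theta4\cdot\frac12,\qquad
\frac1n\sum_i\sum_{p\in P_i}(\hp-c_i^\star)^2\to s^2+\theta .
\]
So with probability tending to $1$ we have $|H|=(\frac12+o(1))n$, $\mu(H)=\frac14+\frac{3\theta}4+o(1)$, and $\hOPT\le(2+o(1))ns^2$.

Let $C$ be optimal for $S$, so that $r_S(C)=1$. If $r_P(C)>1+\delta$, we are done. Otherwise we apply Lemma~\ref{lem:exact} with $Y=P$. Its proof needs only $n_iD_i^2\ge\gamma\,\OPT$, and here $\cost(P,C)\le2\,\OPT<\gamma\,\OPT/800$. The lemma gives $\frac n2|c_i-c_i^\star|^2\le\delta ns^2$, that is, $|c_i-c_i^\star|\le\theta/4$ for $i=1,2$.

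Every point of $\hP$ has absolute value at least $\frac14-s$, so $c_2$ serves exactly $H$. By \eqref{eq:bv}, moving $c_2$ to $\mu(H)$ saves at least $|H|\,(\theta/2-o(1))^2$. Therefore
\[
r_{\hP}(C)\ge1+(1-o(1))\,\frac{n\theta^2/8}{2ns^2}=1+(2-o(1))\,\delta>1+\delta
\]
for large $n$, as required.\qed

\medskip
Giving up \eqref{eq:G1} would not repair the published statement either.

\begin{claim}[\bf The clean-data guarantee alone]\label{claim:alone}
Consider an algorithm that sees only the multiset $\hP$, the parameters $k,\theta,\eps,\alpha$, the noise law, and a $2$-approximation of $\OPT$. With absolute constants, it cannot achieve \eqref{eq:G2} with probability $0.99$ on all instances that satisfy the published hypotheses.
\end{claim}

\begin{proof}
Keep $k=2$, $d=1$ and $\zeta$ as above. Fix a large even integer $a$, set $\theta=1/n$, and let $n\to\infty$. Let $P$ have $n-a$ points at $0$, and $a/2$ points at each of $1$ and $1+2/\sqrt a$. Obtain $P'$ by moving one point from $0$ to $1$. Both datasets have optimal cost in $[1,2]$, are $\Omega(a)$-cost-stable, and satisfy $r_i\le8\overline r_i$. The means of their right clusters differ by $1/((a+1)\sqrt a)$. By Lemma~\ref{lem:exact}, every center set has ratio $1+\Omega(a^{-2})$ on at least one of them.

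The observation equals $P'$ with probability at least $1/(2e)-o(1)$, whichever of $P$ and $P'$ is the true dataset. Supply the same estimate of $\OPT$ in both cases. For one of the two datasets, the algorithm then has error $\Omega(a^{-2})$ with probability at least $1/(4e)-o(1)>0.05$. But for $\beta=a^{-3}$ and $\eps=2\beta$, both datasets satisfy \eqref{eq:old}, and \eqref{eq:G2} promises error $O(a^{-3})+o(1)$.
\end{proof}

\section{Conclusion, limitations, and future work}

Once the clusters are trimmed at the scale of their separation, second moments suffice to prove the coreset guarantees of~\cite{HLVYZ}. Stability of order $1+\eta^2/\eps$ is always enough, and the term $\eta^2/\eps$ cannot be reduced in the worst case. Since only \eqref{eq:noise} is used, Theorem~\ref{thm:main} also covers correlated coordinates and heavy tails of finite variance.

We have not optimized $K$, and the value given by the proof is large. Under the published hypotheses, \eqref{eq:G1} and \eqref{eq:G2} can be incompatible, and \eqref{eq:G2} can be unattainable by itself. We do not know whether \eqref{eq:G1} alone can always be achieved under those hypotheses at the published size.

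\end{document}
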